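\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EB}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]

\title{A Short Convergence Proof for Federated Reinforcement Learning\\ with Constraint Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Jin, Zhang and Zhang for FedNPG, a federated primal-dual natural policy gradient method in which each of $N$ agents observes one constraint.
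The proof consists of four elementary lemmas and three textbook facts about Markov decision processes.
It uses neither strong duality nor a convergence theorem for stochastic gradient descent.
We recover the $\widetilde O(N/\sqrt T)$ rate for the reward gap and for every constraint, with no worse dependence on the horizon and without the explicit factors of $|\AM|$ and the parameter dimension.
The original statement also bounds the sum of all violations with an error floor independent of $N$.
We prove this when the approximation error is at most the Slater margin, and show that it is false in general.
\end{abstract}

\section{Introduction}
Many tasks in reinforcement learning (RL) ask for a policy that earns a high reward while keeping several costs within budget \citep{altman}.
For a single learner, natural policy gradient (NPG) steps on the policy, combined with gradient steps on Lagrange multipliers, solve such tasks at a rate of $1/\sqrt T$ \citep{ding20,ding22}.
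When the cost signals are spread over several learners, none of them can run this method alone.
Such problems have been studied with a central server \citep{jin} and over communication networks \citep{zeng,fan}.

This paper concerns the setting of \citet{jin}, called \emph{constraint heterogeneity}.
There are $N$ agents with a common reward and common dynamics, and only agent $i$ observes the $i$-th cost.
In the algorithm FedNPG, the agents take local primal-dual steps and periodically average their policy parameters.
Theorem~4.1 of \citet{jin} bounds the resulting reward gap and constraint violation.
Its proof, the only one we know of, has eleven lemmas.
It relies on strong duality, a perturbation argument for the optimal multipliers, and the theorem of \citet{bach} on averaged stochastic gradient descent (SGD).

Two observations make these tools unnecessary.
First, the comparison with a reference policy is linear in the output of the inner SGD loop.
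Only the mean of that output has to be accurate, and the mean is a geometric series.
Second, mixing a policy with a strictly feasible one buys slack in all $N$ constraints for a single payment in reward.
Mixing the optimal policy in this way cancels the approximation errors that carry a multiplier.
Mixing the output policy replaces duality.

Both observations have precedents.
The reduction to the mean is due to \citet{mondala,mondalb}, who use accelerated SGD and a nondegenerate Fisher matrix; we apply it to plain SGD and allow the matrix to be singular.
Moving toward a Slater point is a classical way to restore feasibility \citep{robinson}.
\citet{bai22,bai23} use the same mixture to analyze algorithms with tightened constraints, and \citet{fan} control the average multiplier by comparison with a Slater policy.
Our potential function is that of \citet{agarwal}, and the split into primal and dual regret follows \citet{ding22} and \citet{jain}; both also underlie the proof of \citet{jin}.
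Treating a whole communication round as one step is standard in federated optimization \citep{scaffold}.

Our contributions are the following:
\begin{itemize}
\item We prove the convergence theorem for FedNPG in about two pages (Appendices~\ref{app:lemmas} and~\ref{app:proof}). Two of its eight assumptions turn out to be unnecessary.
\item We justify error floors that do not grow with $N$. These are claimed in the original statement, but its calculation omits a factor $N$. For the sum of the violations, we give a corrected bound and an example showing that a correction is needed.
\end{itemize}

\section{Constrained Reinforcement Learning}
\subsection{Constrained Markov decision processes}
Fix finite state and action spaces $\SM,\AM$, a transition kernel, an initial distribution $\rho$ and a discount factor $\gamma$, and put $H=1/(1-\gamma)$.
The reward $r$ and the costs $c_1,\dots,c_N$ take values in $[0,1]$, and the thresholds $d_i$ lie in $[0,H]$.
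A stationary policy $\pi$ has the occupancy measure and values
\[
\nu^\pi(s,a)=\frac1H\sum_{h\ge0}\gamma^h\,\mathbb P_{\rho,\pi}(s_h=s,a_h=a),\qquad
J_\diamond(\pi)=H\,\EB_{\nu^\pi}[\diamond]\in[0,H],
\]
where $\diamond$ stands for the reward or a cost.
We write $V^\pi_\diamond$, $Q^\pi_\diamond$ and $A^\pi_\diamond=Q^\pi_\diamond-V^\pi_\diamond$ for the usual value, action-value and advantage functions.
The policy $\pi^*$ maximizes $J_r$ subject to $J_{c_i}\le d_i$ for all $i$.
For a parameterized policy $\pi_\theta$ with $\theta\in\RB^d$, we abbreviate $J_\diamond(\theta)=J_\diamond(\pi_\theta)$.

\subsection{Standard facts}
We use three results without proof.
\begin{itemize}
\item[(F1)] The set of occupancy measures of stationary policies is convex \citep[Chapter~3]{altman}.
\item[(F2)] For any two policies, $J_\diamond(\pi)-J_\diamond(\pi')=H\,\EB_{\nu^\pi}[A_\diamond^{\pi'}]$ \citep{kakade}.
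\item[(F3)] If $\log\pi_\theta$ is differentiable, then $\nabla J_\diamond(\theta)=H\,\EB_{\nu^{\pi_\theta}}[Q_\diamond^{\pi_\theta}\nabla\log\pi_\theta]$ \citep{sutton}. In particular, $J_\diamond$ is $H^2L_\pi$-Lipschitz when $\|\nabla\log\pi_\theta\|\le L_\pi$.
\end{itemize}

\section{Federated Reinforcement Learning with Constraint Heterogeneity}
Agent $i$ keeps a parameter $\theta_i^{(t)}$ and a multiplier $\lambda_i^{(t)}\in[0,\Lambda]$.
It works with the local Lagrange function $J_r(\theta)+N\lambda_i(d_i-J_{c_i}(\theta))$, whose average over $i$ is the Lagrange function of the full problem.

The steps $t=0,\dots,T-1$ are divided into rounds of $E$ steps, the last of which may be shorter.
All agents start a round from the same parameter.
After its last update, their parameters are replaced by the mean, while the multipliers are left alone.
We write $\theta^{(t)}$ for the common parameter at the start of the round containing $t$.
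The output $\hat\pi$ is $\pi_{\theta^{(t)}}$ for a uniformly random $t\in\{0,\dots,T-1\}$.
(Drawing $t$ from $\{1,\dots,T\}$ changes each expected value by at most $H/T$.)

\section{Theoretical Analysis}
\subsection{The FedNPG algorithm}
The initial policy is uniform.
At step $t$, agent $i$ draws $K$ independent pairs $(s_k,a_k)$ from a distribution $\nu_i^{(t)}$ determined by its current policy $\pi_i^{(t)}=\pi_{\theta_i^{(t)}}$.
Let $x(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ at $\theta=\theta_i^{(t)}$, and let $x_k=x(s_k,a_k)$.
For each $\diamond\in\{r,c_i\}$, the agent runs SGD on the loss
\[
\mathcal E_{i,\diamond}^{(t)}(w)=\EB_{\nu_i^{(t)}}\Big[\big(A_\diamond^{\pi_i^{(t)}}-w^\top x\big)^2\Big],
\]
that is,
\begin{equation}\label{eq:sgd}
w_0=0,\qquad w_{k+1}=w_k-2\alpha\,(w_k^\top x_k-\widehat A_k)\,x_k,\qquad
\hat w_{i,\diamond}^{(t)}=\frac1K\sum_{k=1}^K w_k .
\end{equation}
Here $\widehat A_k$ is an unbiased estimate of the advantage at $(s_k,a_k)$, the difference of two fresh rollouts.
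A rollout sums the signal over $M$ steps, where $\mathbb P(M>h)=\gamma^h$, so its second moment is at most $\EB M^2\le 2H^2$.
Averaging $K$ rollouts from $\rho$ gives an unbiased estimate $\widehat J_i^{(t)}\ge0$ of $J_{c_i}(\theta_i^{(t)})$, with the same moment bound.
The local update is
\begin{equation}\label{eq:update}
\begin{gathered}
\theta_i^{(t+1)}=\theta_i^{(t)}+\eta_\theta u_i^{(t)},\qquad
u_i^{(t)}=\hat w_{i,r}^{(t)}-N\lambda_i^{(t)}\hat w_{i,c_i}^{(t)},\\
\lambda_i^{(t+1)}=\operatorname{Proj}_{[0,\Lambda]}\big(\lambda_i^{(t)}+\eta_\lambda(\widehat J_i^{(t)}-d_i)\big).
\end{gathered}
\end{equation}
We take $\alpha=1/(4L_\pi^2)$ and $\Lambda=2H/\xi$, with $L_\pi$ and $\xi$ as below.
This is the iteration analyzed in Appendix~E of \citet{jin}; see also Remark~3.

\subsection{Technical assumptions}
The following are Assumptions 4.1--4.3, 4.5, 4.6 and 4.8 of \citet{jin}.
We do not need their Assumption~4.4, an upper bound on the Fisher matrix, or their Assumption~4.7, density of the policy class.

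\begin{asmp}[Regular policy class]\label{as:reg}
For every $(s,a)$, the gradient $\nabla_\theta\log\pi_\theta(a|s)$ exists on $\RB^d$, has norm at most $L_\pi$, and is $\beta$-Lipschitz.
\end{asmp}

\begin{asmp}[Estimation and approximation]\label{as:est}
Each loss $\mathcal E_{i,\diamond}^{(t)}$ has minimum at most $\eb$, attained at a point of norm at most $W$.
Moreover, $\EB\|\hat w_{i,\diamond}^{(t)}\|^2\le W^2$.
\end{asmp}

\begin{asmp}[Slater's condition]\label{as:slater}
Some policy $\tilde\pi$ satisfies $J_{c_i}(\tilde\pi)\le d_i-\xi$ for all $i$, where $\xi>0$.
\end{asmp}

Like the original bounds, ours contain a distribution mismatch constant.
Let $\kappa$ be a number such that
\begin{equation}\label{eq:kappa}
\max\{\nu^{\pi^*},\nu^{\tilde\pi}\}\le\kappa H\,\nu_i^{(t)}\qquad\text{pointwise, for all } i,t.
\end{equation}
For sampling, \citet[Appendix~A]{jin} refer to the procedure of \citet{agarwal}.
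It draws from the occupancy measure of the current policy started at a state-action distribution $\nu_0$, so that $\nu_i^{(t)}\ge\nu_0/H$.
Their Lemma~E.3 uses this inequality with $\nu_0$ uniform.
In that case \eqref{eq:kappa} holds automatically, with
$\kappa=\max_{\pi\in\{\pi^*,\tilde\pi\}}\|\nu^\pi/\nu_0\|_\infty\le|\SM||\AM|$.

\subsection{Main results and discussions}
Define the reward gap, the total violation and the error level by
\begin{gather*}
\Gap=\EB\big[J_r(\pi^*)-J_r(\hat\pi)\big],\qquad
\Vio=\sum_{i=1}^N\EB\Big[\frac1T\sum_{t=0}^{T-1}J_{c_i}(\theta^{(t)})-d_i\Big]_+,\\
\delta=H^{3/2}\sqrt{\kappa\,\big(\eb+2L_\pi^2W^2/K\big)} .
\end{gather*}
Positive parts are taken inside the expectation.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:reg}--\ref{as:slater}, run FedNPG with $\eta_\theta\asymp1/(N\sqrt T)$ and $\eta_\lambda\asymp1/\sqrt T$. Then
\begin{align}
\Gap&\le\varepsilon_T+2H\delta/\xi,\tag{a}\label{eq:a}\\
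\EB\big[J_{c_i}(\hat\pi)-d_i\big]&\le\varepsilon_T+2H\delta/\xi\qquad\text{for every } i,\tag{b}\label{eq:b}\\
\Vio&\le\varepsilon_T+2\delta+2N[\delta-\xi]_+,\tag{c}\label{eq:c}
\end{align}
where
\[
\varepsilon_T=O\left(\frac{EN}{\sqrt T(1-\gamma)^3}+\frac{N\log|\AM|}{\sqrt T(1-\gamma)}\right).
\]
The implied constant depends only on $L_\pi,\beta,W,\xi$ and the constants in the step sizes.
\end{thm}

Appendix~\ref{app:proof} contains the proof.

\medskip\noindent\textbf{\textit{Remark}} 1 (Comparison with the original statement).
Treating $L_\pi,\beta,W,\xi$ and the mismatch as constants, \citet{jin} state bounds of the form
\begin{equation}\label{eq:orig}
\widetilde O\left(\frac{|\AM|EN}{\sqrt T(1-\gamma)^3}\right)+\widetilde O\left(\frac{\sqrt{\eb+d/K}}{(1-\gamma)^{q}}\right),
\end{equation}
with $q=3.5$ for the reward and $q=2.5$ for the constraints.
Their constraint bound identifies the left sides of \eqref{eq:b} and \eqref{eq:c}.
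These differ, so we bound both.
Parts \eqref{eq:a} and \eqref{eq:b} give \eqref{eq:orig} with $q=2.5$, and without the factors $|\AM|$ and $d$.
Part \eqref{eq:c} gives it with $q=1.5$ when $\delta\le\xi$, and for all $\delta$ if the second constant may depend on $N$.
In the remaining case, with $\delta>\xi$ and a constant independent of $N$, the claim about $\Vio$ is false (Example~\ref{ex:sum}).

\medskip\noindent\textbf{\textit{Remark}} 2 (The number of agents).
Lemma~E.6 of \citet{jin} bounds $\sum_i\lambda_i^{(t)}$ by $\Lambda$, although the projection only gives $N\Lambda$.
Their calculation therefore supports error floors $N$ times larger than those in \eqref{eq:orig}.
We remove this factor by mixing with $\tilde\pi$, which is why $\tilde\pi$ appears in \eqref{eq:kappa} while their mismatch constant involves only $\pi^*$.
If \eqref{eq:kappa} is known only for $\pi^*$, our proof with $m=0$ gives
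$\Gap\le\varepsilon_T+(1+N\Lambda)\delta$ and $\Vio\le\varepsilon_T+(1+2N)\delta$.
This still covers what their calculation supports.

\medskip\noindent\textbf{\textit{Remark}} 3 (Two conventions).
The description of FedNPG in \citet{jin} differs from their analysis in two places, and we have followed the analysis.
First, the description starts the sampler at $\rho$.
Theorem~\ref{thm:main} holds for that sampler too, but $\kappa$ may then be exponentially large, and \eqref{eq:orig} can fail for constants of polynomial size (Example~\ref{ex:lock}).
Second, the description uses the direction $u_i^{(t)}/N$, which gives the same iterates with step size $N\eta_\theta$.
Without this rescaling, \eqref{eq:orig} fails (Example~\ref{ex:step}).

\section{Conclusion}
The convergence of FedNPG follows from the mean of a linear recursion, a smoothness estimate for each round, the regret bound for a scalar multiplier, and two mixtures with the Slater policy.
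The argument also shows that the error floor for the reward, and for each single constraint, does not grow with the number of agents.

\appendix
\section{Notations in the Proofs}
Let $\EB_t$ denote expectation given everything before step $t$, and put $g_i^{(t)}=J_{c_i}(\theta_i^{(t)})-d_i$.
Since $\xi\le d_i\le H$, we have $\Lambda\ge2$.
Assumption~\ref{as:est} and Minkowski's inequality give
\[
\EB\|u_i^{(t)}\|^2\le U^2,\qquad U:=W(1+N\Lambda).
\]
To a fixed policy $\pi$ we attach the potential
\[
f_\pi(\theta)=\EB_{(s,a)\sim\nu^\pi}\log\pi_\theta(a|s).
\]
It is nonpositive, its gradient is $\beta$-Lipschitz, and $f_\pi(\theta^{(0)})=-\log|\AM|$.
(For a nonuniform initial policy, replace $\log|\AM|$ by $\max_{s,a}\log(1/\pi_{\theta^{(0)}}(a|s))$ throughout.)

\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lem}[Mixing]\label{lem:mix}
Let $v\ge0$ and $0\le m\le\xi$, and suppose that $J_{c_i}(\pi)\le d_i+v$ for all $i$.
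Then some policy $\pi'$, whose occupancy measure is a convex combination of $\nu^\pi$ and $\nu^{\tilde\pi}$, satisfies
\[
J_{c_i}(\pi')\le d_i-m\ \text{ for all } i,\qquad J_r(\pi')\ge J_r(\pi)-\tfrac\Lambda2(v+m).
\]
\end{lem}
\begin{proof}
Use (F1), giving $\nu^{\tilde\pi}$ the weight $p=(v+m)/(v+\xi)$.
Then $J_{c_i}(\pi')-d_i\le(1-p)v-p\xi=-m$, and the reward falls by at most $pH\le H(v+m)/\xi$.
\end{proof}

\begin{lem}[Mean of the inner loop]\label{lem:mean}
If $\nu^\pi\le\kappa H\nu_i^{(t)}$, then for $\diamond\in\{r,c_i\}$,
\[
\Big|J_\diamond(\pi)-J_\diamond(\theta_i^{(t)})-H\big\langle\nabla f_\pi(\theta_i^{(t)}),\EB_t\hat w_{i,\diamond}^{(t)}\big\rangle\Big|\le\delta .
\]
\end{lem}
\begin{proof}
Drop the indices from $\mathcal E$, $A$ and $\hat w$, and let $\bar w=\EB_t\hat w$.
By (F2), the left side equals $H|\EB_{\nu^\pi}[A-\bar w^\top x]|$, which is at most $H\sqrt{\kappa H\,\mathcal E(\bar w)}$ by Cauchy--Schwarz.
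It remains to bound $\mathcal E(\bar w)$.

Let $w^*$ be the minimizer in Assumption~\ref{as:est}, and put $F=\EB_{\nu_i^{(t)}}[xx^\top]$, so that $Fw^*=\EB_{\nu_i^{(t)}}[Ax]$.
The matrix $P=I-2\alpha F$ satisfies $0\preceq P\preceq I$.
Given the past, $(x_k,\widehat A_k)$ is independent of $w_k$, so \eqref{eq:sgd} gives $\EB_tw_{k+1}-w^*=P(\EB_tw_k-w^*)$.
Hence $\bar w-w^*=-\bar Pw^*$ with $\bar P=\frac1K\sum_{k=1}^KP^k$.
All these matrices commute, and
\[
\bar PF\bar P\preceq F\bar P=\frac{P-P^{K+1}}{2\alpha K}\preceq\frac{2L_\pi^2}{K}\,I .
\]
Therefore $\mathcal E(\bar w)=\mathcal E(w^*)+(\bar w-w^*)^\top F(\bar w-w^*)\le\eb+2L_\pi^2W^2/K$.
\end{proof}

\begin{lem}[Policy updates]\label{lem:primal}
For every policy $\pi$,
\[
\frac1{NT}\sum_{i,t}\EB\big\langle\nabla f_\pi(\theta_i^{(t)}),u_i^{(t)}\big\rangle\le R_\theta:=\frac{\log|\AM|}{\eta_\theta T}+\beta\eta_\theta EU^2 .
\]
\end{lem}
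\begin{proof}
Write $f=f_\pi$.
Consider a round of $e\le E$ steps that moves the common parameter from $\theta$ to $\theta^+$.
Let $\ell_i=\eta_\theta\sum_t\|u_i^{(t)}\|$ be the length of agent $i$'s path, with sums over $t$ restricted to this round.
Since $\|\theta_i^{(t)}-\theta\|\le\eta_\theta\sum_{t'<t}\|u_i^{(t')}\|$,
\[
\eta_\theta\sum_t\big\langle\nabla f(\theta_i^{(t)})-\nabla f(\theta),u_i^{(t)}\big\rangle\le\frac\beta2\ell_i^2 .
\]
Since $\|\theta^+-\theta\|^2\le\frac1N\sum_i\ell_i^2$, smoothness also gives
\[
\frac{\eta_\theta}N\sum_{i,t}\big\langle\nabla f(\theta),u_i^{(t)}\big\rangle=\langle\nabla f(\theta),\theta^+-\theta\rangle\le f(\theta^+)-f(\theta)+\frac\beta{2N}\sum_i\ell_i^2 .
\]
Average the first inequality over $i$, add the second, and use $\EB\ell_i^2\le\eta_\theta^2eEU^2$.
Now sum over the rounds.
Their lengths $e$ add up to $T$, and the increments of $f$ add up to at most $\log|\AM|$.
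Dividing by $\eta_\theta T$ gives the claim.
\end{proof}

\begin{lem}[Multiplier updates]\label{lem:dual}
For every $i$,
\[
\Lambda\,\EB\Big[\frac1T\sum_tg_i^{(t)}\Big]_+\le\frac1T\sum_t\EB\big[\lambda_i^{(t)}g_i^{(t)}\big]+R_\lambda,\qquad
R_\lambda:=\frac{\Lambda^2}{2\eta_\lambda T}+2\eta_\lambda H^2+\frac{2\Lambda H}{\sqrt T}.
\]
\end{lem}
\begin{proof}
This is the regret argument of \citet{zinkevich}.
Drop the index $i$ and let $\hat g^{(t)}=\widehat J_i^{(t)}-d_i$, so that $\EB_t\hat g^{(t)}=g^{(t)}$ and $\EB(\hat g^{(t)})^2\le3H^2$.
For $y\in\{0,\Lambda\}$, the projection ensures $(\lambda^{(t+1)}-y)^2\le(\lambda^{(t)}+\eta_\lambda\hat g^{(t)}-y)^2$.
Expanding, summing over $t$ and maximizing over $y$, we get
\[
\Lambda\Big[\sum_t\hat g^{(t)}\Big]_+\le\sum_t\lambda^{(t)}\hat g^{(t)}+\frac{\Lambda^2}{2\eta_\lambda}+\frac{\eta_\lambda}2\sum_t(\hat g^{(t)})^2 .
\]
Take expectations.
On the right, $\EB[\lambda^{(t)}\hat g^{(t)}]=\EB[\lambda^{(t)}g^{(t)}]$.
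On the left, replacing $\hat g$ by $g$ costs at most $\Lambda\,\EB|\sum_t(\hat g^{(t)}-g^{(t)})|\le\Lambda H\sqrt{3T}$, because martingale differences are orthogonal.
Divide by $T$.
\end{proof}

\section{Omitted Proofs}\label{app:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: mix the optimal policy.}
Let $m=\min\{\delta,\xi\}$, and let $\pi$ be the policy obtained by applying Lemma~\ref{lem:mix} to $\pi^*$ with $v=0$.
By \eqref{eq:kappa}, Lemma~\ref{lem:mean} applies to $\pi$. Using it for both $r$ and $c_i$,
\begin{align*}
H\,\EB_t\big\langle\nabla f_\pi(\theta_i^{(t)}),u_i^{(t)}\big\rangle
&\ge J_r(\pi)-J_r(\theta_i^{(t)})-\delta+N\lambda_i^{(t)}\big(J_{c_i}(\theta_i^{(t)})-J_{c_i}(\pi)-\delta\big)\\
&\ge J_r(\pi^*)-J_r(\theta_i^{(t)})+N\lambda_i^{(t)}g_i^{(t)}-B,
\end{align*}
where $B=\delta+\frac\Lambda2m+N\Lambda(\delta-m)$.
Take expectations, average over $i$ and $t$, and apply Lemmas~\ref{lem:primal} and~\ref{lem:dual}.
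With $R=HR_\theta+NR_\lambda$, this yields
\begin{equation}\label{eq:master}
\underbrace{\frac1{NT}\sum_{i,t}\EB\big[J_r(\pi^*)-J_r(\theta_i^{(t)})\big]}_{\Gap'}
+\Lambda\underbrace{\sum_i\EB\Big[\frac1T\sum_tg_i^{(t)}\Big]_+}_{\Vio'}\le R+B .
\end{equation}
Since $\EB\|\theta_i^{(t)}-\theta^{(t)}\|\le\eta_\theta EU$, fact (F3) gives
\begin{equation}\label{eq:drift}
\Gap\le\Gap'+D,\qquad\Vio\le\Vio'+ND,\qquad D:=H^2L_\pi\eta_\theta EU .
\end{equation}
Set $\varepsilon_T=R+3ND$. As $\Vio'\ge0$, we obtain
\begin{equation}\label{eq:gap}
\Gap\le\varepsilon_T+B .
\end{equation}

\emph{Step 2: mix the output policy.}
Fix a run of the algorithm.
By (F1), some policy $\bar\pi$ has $J_\diamond(\bar\pi)=\frac1T\sum_tJ_\diamond(\theta^{(t)})$ for all $\diamond$.
Apply Lemma~\ref{lem:mix} to $\bar\pi$ with $v=\sum_i[J_{c_i}(\bar\pi)-d_i]_+$ and margin zero.
The resulting policy is feasible, so $J_r(\pi^*)\ge J_r(\bar\pi)-\frac\Lambda2v$.
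In expectation this reads $\Gap\ge-\frac\Lambda2\Vio$.
Together with \eqref{eq:master} and \eqref{eq:drift}, it gives
\[
\tfrac\Lambda2\Vio\le\Gap+\Lambda\Vio\le R+B+(1+N\Lambda)D .
\]
Since $\Lambda\ge2$, we conclude that
\begin{equation}\label{eq:vio}
\Vio\le\varepsilon_T+2B/\Lambda\le\varepsilon_T+\delta+m+2N(\delta-m).
\end{equation}

\emph{Step 3: read off the bounds.}
Inequality \eqref{eq:vio} gives \eqref{eq:c}.
If $\delta\le\xi$, then $B=(1+H/\xi)\delta\le2H\delta/\xi$, so \eqref{eq:gap} gives \eqref{eq:a}.
In this case \eqref{eq:b} follows from \eqref{eq:c}, because its left side is at most $\Vio$.
If $\delta>\xi$, then \eqref{eq:a} and \eqref{eq:b} hold because their left sides are at most $H$.
Finally, $\Lambda=O(H)$ and $U=O(NH)$, so the chosen step sizes give
\[
HR_\theta=O\Big(\frac{NH\log|\AM|+ENH^3}{\sqrt T}\Big),\qquad
NR_\lambda=O\Big(\frac{NH^2}{\sqrt T}\Big),\qquad
ND=O\Big(\frac{ENH^3}{\sqrt T}\Big).\qedhere
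\]
\end{proof}

\section{Examples}
These examples support Remarks~1 and~3 and are not used in the proof.
Each satisfies the displayed conditions of all eight assumptions of \citet{jin}.
Throughout, $\AM=\{0,1\}$ and $\sigma(z)=1/(1+e^{-z})$.

The first two use $\pi_\theta(1|s)=\sigma(\theta_s-\sin\theta_s)$ with $\theta^{(0)}=0$.
This class is dense in the set of policies, and we may take $L_\pi=\beta=2$.
Its score vanishes at $\theta=0$.
Hence every SGD iterate is zero, we may take $W=1$, and the policy stays uniform for all $T$ and $K$.

\begin{exm}[The total violation can grow with $N$]\label{ex:sum}
Take one state, $\gamma=\frac12$, $r=0$, $c_i(a)=a$ and $d_i=\xi=\frac12$ for all $i$.
The cost advantages are $\pm\frac12$, so $\eb=\frac14$, and $\kappa=1$ is valid for either sampler.
The uniform policy has $J_{c_i}=1$, so $\Vio=N/2$.
But as $T,K\to\infty$, the expression \eqref{eq:orig} has no polynomial growth in $N$.
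\end{exm}

\begin{exm}[Sampling from $\rho$]\label{ex:lock}
We use the familiar combination lock, with states $0,\dots,n,\bot$, initial state $0$, and $\gamma=1-1/n$, where $n\ge2$.
At a state $j<n$, action $1$ leads to $j+1$ and action $0$ leads to $\bot$.
The states $n$ and $\bot$ are absorbing, and the reward is $1$ at $n$ and $0$ elsewhere.
Let $N=E=1$, $c_1=0$ and $d_1=\xi=1$.
Under the uniform policy, a state $j<n$ has occupancy at most $2^{-j}$, and $|A_r(j,a)|=V_r(j)\le n2^{j-n}$.
The advantage vanishes at the other two states.
If the sampler starts at $\rho$, we may therefore take $\eb=n^22^{-n}$, whereas
$\Gap=(1-2^{-n})n\gamma^n\ge n/8$.
For large $T$ and $K$, the constant in \eqref{eq:orig} must then be exponential in $n$, although $\|\nu^{\pi^*}/\nu_0\|_\infty\le2(n+2)$.
\end{exm}

\begin{exm}[Scaling of the step]\label{ex:step}
Take one state, $\gamma=\frac12$, $r(a)=a$, $c_i=0$, $d_i=\xi=1$, $E=1$ and $\pi_\theta(1)=\sigma(\theta)$, with $\theta^{(0)}=0$ and $L_\pi=1$.
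Here $A_r=x$, so $w^*=1$ and $\eb=0$.
Since $\widehat A_k$ has conditional variance at most $16$, the errors $b_k=\EB_t(w_k-1)^2$ satisfy $b_{k+1}\le(1-F/2)b_k+4F$, where $F=\EB_t x_k^2\le1$.
Thus $b_k\le8$, and $W=4$ is valid.
Suppose the direction $u_i^{(t)}/N$ is used with step size $1/(N\sqrt T)$.
Then $\EB|\theta^{(t)}|\le4\sqrt T/N^2$.
With $T=K=N^3$ and $N\to\infty$, we get $\Gap\to1$, while \eqref{eq:orig} tends to $0$.
\end{exm}

\end{document}
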